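\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\absconv}{\operatorname{absconv}}

\title{The Sharp Dimension-Free Loss in Convex-Hull Bounds\\ for Weibull Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ have independent symmetric Weibull$(r)$ coordinates, $0<r<1$. Hu and Wang showed that the best convex-hull bound for $\E\sup_{t\in T}\langle t,X\rangle$ can exceed this expectation by an arbitrarily large factor. We prove that the worst factor, over all dimensions and all sets of at most $M\ge16$ points, is of order
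\[
(\log M)^{\frac{2-r}{3r}}\quad\text{if } r<\tfrac12,
\qquad
(\log M)^{\frac{1-r}{r}}(\log\log M)^{-\frac{(1-r)(2-r)}{r(2+r)}}\quad\text{if } r\ge\tfrac12,
\]
up to constants depending only on $r$. The extremal sets are built from graphs of polynomials over finite fields. We also show that, when the $k$-th vector of the convex hull is measured by its moment of order $(\log k)^\theta$ instead of $\log k$, a covering without loss exists for all finite sets if and only if $\theta\le r$.
\end{abstract}

\section{Introduction and statement of the main results}

A centered random vector $X$ in $\R^N$ defines a process $X_t=\langle t,X\rangle$, which is called canonical when the coordinates of $X$ are independent. For a finite set $T\subset\R^N$, write
\[
b_X(T):=\E\sup_{t\in T}X_t .
\]
Suppose that $T-T$ lies in the absolutely convex hull of vectors $y_k$ with $\|X_{y_k}\|_{L_{\log(k+2)}}\le B$. A union bound then gives $b_X(T)\le CB$. Lata{\l}a \cite{Lat23} asked for which distributions this convex-hull bound always attains the order of $b_X(T)$.

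For Gaussian and exponential coordinates it does, by Talagrand's majorizing measure theorems; see \cite{Tal94,LT15}. The Bernoulli case is due to Bednorz and Lata{\l}a \cite{BL}, and Hu, Wang and Wu \cite{HWW} recently treated all independent symmetric coordinates with log-concave tails.

Heavier tails behave differently. For Weibull coordinates of exponent $r<1$, whose suprema were estimated by Bogucki \cite{Bog}, Hu and Wang \cite{HW} proved that no constant depending only on $r$ makes the convex-hull bound sharp. Their example is a random set of sign vectors. In this paper we determine how large the failure can be for a set of given cardinality, and how far the moment order $\log k$ can be lowered, on the scale of its powers, before the failure disappears.

We write $A\lesssim_r B$ if $A\le C_rB$, where $C_r$ depends only on $r$ and may vary between occurrences, and $A\simeq_r B$ if the reverse estimate also holds. Constants without a subscript $r$ are universal. Moments are denoted by $\|\cdot\|_{L_p}$, and norms of vectors by $\|\cdot\|_p$.

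\begin{definition}
Throughout, $0<r<1$ and $X$ has independent symmetric coordinates with $\PP(|X_i|>t)=e^{-t^r}$ for $t\ge0$. Put $p_k:=\max\{2,\log(k+2)\}$ and
\[
m_X(T):=\inf\Bigl\{\sup_{k\ge1}\|X_{y_k}\|_{L_{p_k}}:\ T-T\subset\absconv\{y_k:k\ge1\}\Bigr\},
\]
where the $y_k$ are arbitrary vectors of $\R^N$. The \emph{loss at cardinality $M$} is
\[
\Lambda_r(M):=\sup\Bigl\{\frac{m_X(T)}{b_X(T)}:\ N\ge1,\ T\subset\R^N,\ 2\le|T|\le M\Bigr\}.
\]
\end{definition}

Using $\log(k+2)$ for $p_k$, or convex hulls for absolutely convex hulls, changes $m_X$ only by a factor depending on $r$ \cite[Section 2]{HW}.

\begin{notation}
For $Q\ge2$, set
\[
\Phi_r(Q):=
\begin{cases}
Q^{(2-r)/(3r)}, & 0<r<1/2,\\[2pt]
Q^{(1-r)/r}(\log Q)^{-\kappa}, & 1/2\le r<1,
\end{cases}
\qquad
\kappa:=\frac{(1-r)(2-r)}{r(2+r)} .
\]
\end{notation}

\begin{theorem}\label{thm:main}
For every $0<r<1$ and every $M\ge16$,
\[
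\Lambda_r(M)\simeq_r\Phi_r(\log M).
\]
\end{theorem}

\begin{remark}
Both inequalities go beyond the existing methods. Put $Q=\log M$. Chaining with the exponential process gives the upper bound $Q^{(1-r)/r}$, which is too large for every $r$, and by a power of $Q$ when $r<1/2$.

No rate is stated in \cite{HW}, where $m_X(T)$ is compared with $\sqrt{dQ}$ for a set of sign vectors in $\R^d$. Such a set is covered by its own points at cost $\sqrt{dQ}+Q^{1/r}$, and by multiples of the basis vectors at cost $d\log^{1/r}(d+2)$. That comparison therefore yields at most $Q^{(1-r)/(2r)+o(1)}$, and this exponent is smaller than the true one for every $r$.
\end{remark}

We obtain the lower bound in a stronger form. Call a symmetric random vector $Z$ in $\R^N$ \emph{weakly dominated} by $X$ if
\[
\|Z_u\|_{L_p}\le\|X_u\|_{L_p}\qquad(u\in\R^N,\ p\ge2).
\]
The convex-hull bound applies to every such vector: $b_Z(T)\lesssim m_X(T)$.

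\begin{theorem}\label{thm:example}
Let $0<r<1$. For every sufficiently large integer $Q$ there are a dimension $N$, a set $T\subset\{-1,0,1\}^N$ and a random vector $Z$ weakly dominated by $X$ such that
\[
\log|T|\lesssim_r Q,\qquad
b_X(T)\lesssim_r\frac{Q^{1/r}}{\Phi_r(Q)},\qquad
b_Z(T)\gtrsim_r Q^{1/r}.
\]
\end{theorem}

Together, the two theorems show that $\Phi_r(\log M)$ is also the order of the best constant in the comparison of $b_Z(T)$ with $b_X(T)$, for weakly dominated $Z$ and $|T|\le M$. For log-concave tails the corresponding constant is universal; see \cite{HWW} and Bednorz and Martynek \cite{BM}.

The last result concerns the moment order. Its case $\theta=1$ is the main theorem of \cite{HW}. The positive half follows directly from the theory of exponential processes.

\begin{theorem}\label{thm:order}
Let $0<r<1$ and $\theta>0$, and put $p_{k,\theta}:=\max\{2,\log^\theta(k+2)\}$. The following statement is true if and only if $\theta\le r$. There is a constant $C_{r,\theta}$ such that, for every $N$, every finite $T\subset\R^N$ admits vectors $y_k\in\R^N$ with
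\[
T-T\subset\absconv\{y_k:k\ge1\},\qquad
\|X_{y_k}\|_{L_{p_{k,\theta}}}\le C_{r,\theta}\,b_X(T)\quad(k\ge1).
\]
\end{theorem}

Let us describe the construction. The nonzero points of $T$ have $s$ entries equal to $\pm1$, and $Z$ is a random point of $T$ multiplied by a number of order $z=Q^{1/r}/s$. Weak domination requires that $j$ prescribed coordinates lie in the support of $Z$ with probability at most about $\exp(-(jz)^r)$. We meet this requirement with near equality for many $j$ at once, by taking as support the joint graph of random polynomials with $1,2,4,\dots$ coefficients. Near equality keeps the number of $j$-subsets of supports small. Its contribution to the $j$-th largest value of $|X_i|$ on a support is then only $zj^{1-1/r}$. These numbers are summable exactly when $r<1/2$, which explains the two regimes.

For the upper bound we split each chaining increment into small and large coordinates. If $r<1/2$, the large coordinates are covered by weighted basis vectors. If $r\ge1/2$, we show that they lie in one of a few sets of polynomial size, and cover them there by sign vectors.

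Section 2 contains the quoted estimates and some rules for coverings. Section 3 defines the extremal sets and bounds their suprema, and Section 4 proves weak domination. Sections 5 and 6 cover the increments at one scale. The three theorems are proved in Section 7.

\section{Moment estimates and elementary covering rules}

From here on, $\beta:=1/r$. In this notation $\Phi_r(Q)$ is $Q^{(2\beta-1)/3}$ for $\beta>2$ and $Q^{\beta-1}(\log Q)^{-\kappa}$ for $\beta\le2$, and
\begin{equation}\label{eq:kappa}
\kappa=\frac{(\beta-1)(2\beta-1)}{2\beta+1},\qquad
\beta-1-\kappa=\frac{2\kappa}{2\beta-1}>0 .
\end{equation}
Write $X_i=\eps_i|X_i|$, where the $\eps_i$ are independent signs, independent of the moduli. The variables $Y_i:=\eps_i|X_i|^r$ are symmetric exponentials. For $p\ge1$ put
\[
\rho_p(u):=\sqrt p\,\|u\|_2+p^\beta\|u\|_\infty,\qquad
\nu_p(u):=\sqrt p\,\|u\|_2+p\|u\|_\infty .
\]
Note that $\rho_{\lambda p}\le\lambda^\beta\rho_p$ and $\nu_{\lambda p}\le\lambda\nu_p$ for $\lambda\ge1$.

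The first input is due to Hitczenko, Montgomery-Smith and Oleszkiewicz \cite{HMO}; this form is \cite[Theorem 2.1]{HW}.

\begin{theorem}\label{thm:moments}
For $p\ge2$ and $u\in\R^N$, we have $\|X_u\|_{L_p}\simeq_r\rho_p(u)$ and $\|Y_u\|_{L_p}\simeq\nu_p(u)$.
\end{theorem}

The second comes from Talagrand's work on exponential processes \cite{Tal94}. See \cite[Theorem 1]{Lat97} for (i), and \cite{LT15} or \cite[Corollary 1.3]{HWW} for (ii).

\begin{theorem}\label{thm:exp}
Let $T\subset\R^N$ be finite.

\textup{(i)} If $p\ge2$, $|T|\ge e^p$ and $\nu_p(t-t')\ge a$ for all distinct $t,t'\in T$, then $b_Y(T)\gtrsim a$.

\textup{(ii)} There are vectors $y_k$ with $T-T\subset\absconv\{y_k:k\ge1\}$ and $\nu_{p_k}(y_k)\lesssim b_Y(T)$.
\end{theorem}

We use it together with the estimates
\begin{equation}\label{eq:compare}
b_Y(T)\le2b_X(T),\qquad \|t-t'\|_2\lesssim b_X(T)\quad(t,t'\in T).
\end{equation}
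Indeed, $\E|X_i|\ge1$, so Jensen's inequality gives $b_\eps(T)\le b_X(T)$. The second estimate now follows from Khintchine's inequality. The first follows from the contraction principle, since $|Y_i|\le1+|X_i|$.

For a finite set $S\subset\R^N$, define
\[
w(S):=\inf\Bigl\{\sup_{k\ge1}\rho_{p_k}(y_k):\ S\subset\absconv\{y_k:k\ge1\}\Bigr\}.
\]
By Theorem \ref{thm:moments}, $m_X(T)\simeq_r w(T-T)$.

\begin{lemma}\label{lem:rules}
\textup{(i)} If $S\subset\absconv(A)$ and $|A|\le e^p$ with $p\ge2$, then $w(S)\lesssim_r\max_{y\in A}\rho_p(y)$.

\textup{(ii)} For finite sets $S_1,\dots,S_J$, we have $w(S_1+\dots+S_J)\lesssim_r\sum_{j\le J}j^\beta w(S_j)$.
\end{lemma}

\begin{proof}
For (i), list $A$ and continue with zeros; $p_k\le2p$ whenever $k\le e^p$.

For (ii), take $W_j>w(S_j)$ and a sequence $(y^j_k)_k$ covering $S_j$ with $\rho_{p_k}(y_k^j)\le W_j$. Let $W=\sum_jj^\beta W_j$ and $\lambda_j=j^\beta W_j/W$. Place $y^j_k/\lambda_j$ at position $i=2^{j-1}(2k-1)$, and put zeros in the unused positions. The new sequence covers $S_1+\dots+S_J$, because $\sum_j\lambda_j=1$. Since $p_i\le2jp_k$, we have $\rho_{p_i}(y^j_k/\lambda_j)\le2^\beta W$.
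\end{proof}

The next lemma is the usual union bound. Its use for weakly dominated vectors goes back to Lata{\l}a \cite{Lat09}.

\begin{lemma}\label{lem:test}
If a random vector $Z$ satisfies $\|Z_{y_k}\|_{L_{p_k}}\le B$ for all $k$, then $\E\sup_k|Z_{y_k}|\lesssim B$. In particular, $b_Z(T)\lesssim m_X(T)$ when $Z$ is weakly dominated by $X$.
\end{lemma}

\begin{proof}
For $x\ge e^3$, Markov's inequality gives
\[
\PP\Bigl(\sup_k|Z_{y_k}|>xB\Bigr)\le\sum_kx^{-p_k}\le\Bigl(\frac{e^3}{x}\Bigr)^2\sum_k(k+2)^{-3}.
\]
Integrating proves the first claim. For the second, fix $t_0\in T$. If $(y_k)$ covers $T-T$, then $b_Z(T)=\E\sup_tZ_{t-t_0}\le\E\sup_k|Z_{y_k}|$.
\end{proof}

\section{Expected suprema over signed polynomial graphs}

This section constructs a family of index sets and estimates $b_X$ on them. The ingredients are classical: graphs of polynomials as a set system \cite{KS}, the limited independence of the values of a random polynomial \cite{Jof}, and sign vectors of small bias \cite{NN}.

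Let $Q$ be a large integer, and let $s$ be an integer with $Q\le s\le Q^\beta$. Set
\begin{equation}\label{eq:param}
L:=\log Q,\qquad z:=\frac{Q^\beta}{s},\qquad
p_*:=(z^2s)^{1/(2\beta-1)}=Q\Bigl(\frac Qs\Bigr)^{1/(2\beta-1)} .
\end{equation}
Then $\sqrt Q\le p_*\le Q$. Let $n=2^H$ be the power of two with $p_*\le nL<2p_*$. For large $Q$ we have $1\le n\le s$.

For $0\le h\le H$, let $q_h$ be the smallest power of two such that
\begin{equation}\label{eq:fields}
\log q_h\ge z^r2^{h(r-1)}+(2\beta+1)L .
\end{equation}
As $q_h\ge s$, we may regard $[s]=\{1,\dots,s\}$ as a subset of each field $\mathbb F_{q_h}$. Let $\mathcal P$ consist of all tuples $f=(f_0,\dots,f_H)$, where $f_h$ is a polynomial over $\mathbb F_{q_h}$ of degree less than $2^h$. We index the coordinates of $\R^N$ by $[s]\times\prod_h\mathbb F_{q_h}$. The graph
\[
G(f):=\{(x,f(x)):x\in[s]\}
\]
is then a set of $s$ coordinates.

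Next choose a list $\Sigma$ of vectors in $\{-1,1\}^s$, with repetitions allowed, such that $\log|\Sigma|\lesssim_rQ$ and a uniform entry $\sigma$ of the list is symmetric and satisfies
\begin{equation}\label{eq:bias}
\Bigl|\E\prod_{x\in B}\sigma_x\Bigr|\le e^{-Q}\qquad(\varnothing\ne B\subset[s]).
\end{equation}
Such a list exists. By Hoeffding's inequality, $\lceil4se^{2Q}\rceil$ independent uniform sign vectors violate \eqref{eq:bias} with probability at most $2^{s+1}e^{-2s}<1$, and appending their negatives preserves \eqref{eq:bias}.

\begin{definition}\label{def:T}
With $e_i$ denoting the basis vectors, put
\[
t(f,\sigma):=\sum_{x\in[s]}\sigma_xe_{(x,f(x))},\qquad
T:=\{0\}\cup\{t(f,\sigma):f\in\mathcal P,\ \sigma\in\Sigma\}.
\]
\end{definition}

Since $\log|\mathcal P|=\sum_h2^h\log q_h\lesssim_r(nz)^r+nL\lesssim Q$, we have
\begin{equation}\label{eq:card}
\log|T|\lesssim_rQ .
\end{equation}

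\begin{proposition}\label{prop:sup}
The set of Definition \ref{def:T} satisfies
\[
b_X(T)\lesssim_r\sqrt{sQ}+z\sum_{j=1}^Qj^{1-\beta}+p_*L^{\beta-1}.
\]
\end{proposition}

\begin{proof}
For $1\le j\le s$, let $K_j$ be the number of $j$-element sets contained in some graph $G(f)$. On $j$ given arguments, the polynomial $f_h$ has at most $q_h^{\min\{j,2^h\}}$ possible restrictions. Hence
\[
\log K_j\le j\log\frac{es}j+\sum_{h=0}^H\min\{j,2^h\}\log q_h .
\]
Splitting the sums according to whether $2^h\le j$, we find
\[
\sum_{h=0}^H\min\{j,2^h\}2^{h(r-1)}\lesssim_rj^r,\qquad
\sum_{h=0}^H\min\{j,2^h\}\lesssim j\log\Bigl(1+\frac nj\Bigr).
\]
Thus $\log K_j\lesssim_rjg_j$, where
\[
g_j:=z^rj^{r-1}+L\log\Bigl(1+\frac nj\Bigr)+\log\frac{es}j\ge1 .
\]

Let $X_j^*$ be the maximum, over $f\in\mathcal P$, of the $j$-th largest of the numbers $|X_i|$, $i\in G(f)$. A union bound gives $\PP((X_j^*)^r>x)\le K_je^{-jx}$, and therefore
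\[
\|X_j^*\|_{L_2}\lesssim_rg_j^\beta .
\]

Condition on the moduli $|X_i|$. In each sum $X_{t(f,\sigma)}$, the $Q$ terms of largest modulus contribute at most $\sum_{j\le Q}X_j^*$. The other terms form a Rademacher sum in the $\eps_i$ with variance at most $\sum_{j>Q}(X_j^*)^2$. Apply the subgaussian maximal inequality and \eqref{eq:card}, and then average over the moduli. This yields
\begin{equation}\label{eq:two-sums}
b_X(T)\lesssim_r\sum_{j\le Q}g_j^\beta+\sqrt Q\Bigl(\sum_{Q<j\le s}g_j^{2\beta}\Bigr)^{1/2}.
\end{equation}

Comparison with integrals, using $\beta>1$, shows that
\[
\sum_{j\le s}\log^{2\beta}\frac{es}j\lesssim_rs,\qquad
\sum_{j\ge1}\log^\beta\Bigl(1+\frac nj\Bigr)\lesssim_rn .
\]
For $j>Q$ we have $z^rj^{r-1}\le(Q/s)^r\le1$ and $L\log(1+n/j)\le Ln/Q\le2$. So $g_j\lesssim\log(es/j)$ in this range, and the second term of \eqref{eq:two-sums} is at most $C_r\sqrt{sQ}$. For the first term, the same two sums and the Cauchy--Schwarz inequality give
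\[
\sum_{j\le Q}g_j^\beta\lesssim_rz\sum_{j\le Q}j^{1-\beta}+nL^\beta+\sqrt{sQ}.
\]
Since $nL<2p_*$, the proposition follows.
\end{proof}

\section{Weak domination of a random signed graph}

We keep the notation of Section 3. Our aim is to show that a random point of $T$ can be multiplied by $z$ without its linear forms exceeding those of $X$ in any moment, up to a constant. By Lemma \ref{lem:test}, this gives a lower bound for all covering sequences at once.

\begin{proposition}\label{prop:dom}
Let $f\in\mathcal P$ and $\sigma\in\Sigma$ be independent and uniform, and let $Z=z\,t(f,\sigma)$. Then
\[
\|Z_y\|_{L_p}\lesssim_r\rho_p(y)\qquad(y\in\R^N,\ p\ge2).
\]
\end{proposition}

\begin{proof}
We may assume that $p$ is an even integer and $\rho_p(y)=1$. Thus $\|y\|_2\le p^{-1/2}$ and $\|y\|_\infty\le p^{-\beta}$. Put $\alpha_x=y_{(x,f(x))}$ and $S=z\sum_x\eps_x\alpha_x$, where the $\eps_x$ are independent signs, independent of $f$.

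We first replace $\sigma$ by $\eps$. Expanding the $p$-th power and using \eqref{eq:bias}, we obtain, for each $f$,
\[
\E_\sigma Z_y^p\le\E_\eps S^p+e^{-Q}(z\|\alpha\|_1)^p .
\]
Since $z\|\alpha\|_1\le zsp^{-\beta}=(Q/p)^\beta$, it follows that
\begin{equation}\label{eq:replace}
\|Z_y\|_{L_p}\le\|S\|_{L_p}+e^{-Q/p}(Q/p)^\beta\le\|S\|_{L_p}+C_r .
\end{equation}

Next let
\[
I:=\{i:|y_i|>(z\sqrt{sp})^{-1}\},\qquad V:=|I\cap G(f)| .
\]
The bound on $\|y\|_2$ gives $|I|\le z^2s\le Q^{2\beta}$. For fixed $f$ we have two estimates:
\begin{equation}\label{eq:conditional}
(\E_\eps S^p)^{1/p}\le1+zVp^{-\beta},\qquad
(\E_\eps S^p)^{1/p}\le z\sqrt{sp}\,p^{-\beta}=(p_*/p)^{\beta-1/2}.
\end{equation}
The first uses Khintchine's inequality outside $I$ and the triangle inequality on $I$. The second is Khintchine's inequality for the whole sum.

It remains to control $V$. Let $j=2^h\le n$. The values of $f_h$ at $j$ distinct arguments are independent and uniform, so any $j$ prescribed coordinates lie in $G(f)$ with probability at most $q_h^{-j}$. By \eqref{eq:fields},
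\begin{equation}\label{eq:spread}
\PP(V\ge j)\le|I|^jq_h^{-j}\le\exp\bigl(-(jz)^r-jL\bigr).
\end{equation}
In particular, $\PP(V\ge n)\le e^{-p_*}$.

Given $x>0$, let $j$ be the largest power of two not exceeding $\lfloor x/z\rfloor+1$. Then $jz>x/2$, and $zV\one_{\{V<n\}}>x$ implies $j\le V<n$. Hence \eqref{eq:spread} gives
\[
\PP\bigl(zV\one_{\{V<n\}}>x\bigr)\le e^{-(x/2)^r},
\qquad\text{so}\qquad
\|zV\one_{\{V<n\}}\|_{L_p}\lesssim_rp^\beta .
\]
Use the first estimate in \eqref{eq:conditional} on $\{V<n\}$ and the second on $\{V\ge n\}$. We get
\[
\|S\|_{L_p}\le1+p^{-\beta}\|zV\one_{\{V<n\}}\|_{L_p}+e^{-p_*/p}(p_*/p)^{\beta-1/2}\lesssim_r1 .
\]
Together with \eqref{eq:replace}, this proves the proposition.
\end{proof}

\section{Containers for the large coordinates}

We turn to the upper bound, and release the notation of Sections 3 and 4 except for $L=\log Q$. Chaining will reduce the problem to sets of the following kind. In this section we locate their large coordinates.

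\begin{definition}
Let $Q\ge2$. A nonempty set $U\subset\R^N$ is \emph{$Q$-normalized} if
\[
|U|\le e^Q,\qquad \E\max_{u\in U}|X_u|\le1,\qquad
\|u\|_2\le Q^{-1/2},\quad\|u\|_\infty\le Q^{-1}\quad(u\in U).
\]
For $\tau>0$ put $F_\tau(u):=\{i:|u_i|>\tau\}$. Note that $|F_\tau(u)|\le(Q\tau^2)^{-1}$ for $u\in U$.
\end{definition}

A random set of density $\delta$ contains each point independently with probability $\delta$.

\begin{lemma}\label{lem:large}
Let $U$ be $Q$-normalized, and order the coordinates so that $a_i:=\max_{u\in U}|u_i|$ is nonincreasing. Then
\begin{equation}\label{eq:envelope}
a_i\log^\beta(i+1)\le1\qquad(1\le i\le N).
\end{equation}
Moreover, if $\lambda,\tau>0$ and $R$ is a random set of density $e^{-\lambda}$, then
\begin{equation}\label{eq:selector}
\E\max_{u\in U}|F_\tau(u)\cap R|\le\frac{e^{-\lambda}}{Q\tau^2}+\frac{8}{\tau\lambda^\beta}.
\end{equation}
\end{lemma}

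\begin{proof}
For fixed moduli, $\E_\eps|X_u|\ge|u_j||X_j|$ for all $u$ and $j$. Hence $\E\max_ja_j|X_j|\le1$. By Jensen's inequality,
\[
\E\max_{j\le i}|X_j|\ge\Bigl(\E\max_{j\le i}|Y_j|\Bigr)^\beta=\Bigl(\sum_{j\le i}\frac1j\Bigr)^\beta\ge\log^\beta(i+1),
\]
and \eqref{eq:envelope} follows.

For \eqref{eq:selector}, realize the indicators of $R$ as $\delta_i=\one_{\{|X_i|>\lambda^\beta\}}$. The function $\varphi(x)=\min\{1,x^2/\tau^2\}$ vanishes at $0$, is $(2/\tau)$-Lipschitz and dominates $\one_{\{|x|>\tau\}}$. Also $\sum_i\varphi(u_i)\le(Q\tau^2)^{-1}$. Symmetrization and Talagrand's contraction inequality \cite[Lemma 6.3 and Theorem 4.12]{LeT} give
\[
\E\max_u\sum_i\delta_i\varphi(u_i)-\frac{e^{-\lambda}}{Q\tau^2}
\le2\,\E\max_u\Bigl|\sum_i\eps_i\delta_i\varphi(u_i)\Bigr|
\le\frac8\tau\,\E\max_u\Bigl|\sum_i\eps_i\delta_iu_i\Bigr| .
\]
Since $\lambda^\beta\delta_i\le|X_i|$, the contraction principle bounds the last expectation by $\lambda^{-\beta}$.
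\end{proof}

The next lemma converts small intersections with a random set into a covering. Its form is modeled on the container theorems \cite{BMS,ST}, and the recursive notion in the proof is akin to Littlestone's mistake trees \cite{Lit}. Park and Pham \cite{PP} draw a different covering conclusion from the same kind of hypothesis.

\begin{lemma}\label{lem:container}
Let $\mathcal F$ be a nonempty family of subsets of a finite set $I$, and let $R\subset I$ be a random set of density $\delta\in(0,1)$. Suppose that
\[
\E\max_{F\in\mathcal F}|F\cap R|<k/2
\]
for an integer $k\ge1$. Then there are at most $(|I|+1)^k$ subsets of $I$, each of size at most $2k/\delta$, such that every $F\in\mathcal F$ is contained in one of them.
\end{lemma}

\begin{proof}
Call $S\subset I$ \emph{$0$-rich} if it is contained in a member of $\mathcal F$. Call it \emph{$(j+1)$-rich} if $S\cup\{x\}$ is $j$-rich for at least $k/\delta$ points $x\in I\setminus S$.

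We claim that $\varnothing$ is not $k$-rich. Suppose otherwise, and take independent random sets $R_1,\dots,R_k$ of density $\delta/k$. Their union is a random set of density at most $\delta$. Starting from $S_0=\varnothing$, choose $x_j\notin S_{j-1}$ so that $S_j=S_{j-1}\cup\{x_j\}$ is $(k-j)$-rich, and take $x_j\in R_j$ whenever possible. There are at least $k/\delta$ candidates, and they do not depend on $R_j$. So $x_j\in R_j$ with probability at least $1-1/e$. As $S_k$ lies in a member of $\mathcal F$, this contradicts the hypothesis.

Call $S$ \emph{poor} if $|S|\le k$ and $S$ is not $(k-|S|)$-rich. For a poor set $S$ with $|S|<k$, put
\[
C(S):=S\cup\{x\in I\setminus S:\ S\cup\{x\}\text{ is }(k-|S|-1)\text{-rich}\}.
\]
Then $|C(S)|\le k+k/\delta\le2k/\delta$, and there are at most $(|I|+1)^k$ such sets.

Given $F\in\mathcal F$, take a poor subset $S\subset F$ of largest size. One exists because $\varnothing$ is poor. Every subset of $F$ is $0$-rich, so $|S|<k$. By maximality, $S\cup\{x\}$ is not poor for any $x\in F\setminus S$. Therefore $F\subset C(S)$.
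\end{proof}

The set of relevant coordinates may be very large, so we apply the lemma repeatedly, with increasing densities.

\begin{proposition}\label{prop:containers}
Let $1<\beta\le2$, let $Q$ be sufficiently large in terms of $r$, and put
\[
v:=L^\kappa,\qquad\tau:=(Qv)^{-1},\qquad P:=QvL^{1-\beta}.
\]
If $U$ is $Q$-normalized, there are at most $e^{C_rP}$ sets of coordinates, each of size at most $2Q^\beta$, such that every $F_\tau(u)$, $u\in U$, is contained in one of them.
\end{proposition}

\begin{proof}
For $j\ge0$, let $\lambda_j=2^j(\beta-1)L$ and $n_j=2Qe^{\lambda_j}$, so that $n_0=2Q^\beta$. Since $v\lesssim_r\lambda_j^\kappa$, the right side of \eqref{eq:selector} at $\lambda=\lambda_j$ is
\[
Qv^2e^{-\lambda_j}+8Qv\lambda_j^{-\beta}\lesssim_rQv\lambda_j^{-\beta}.
\]
It is therefore less than $k_j/2$ for an integer $k_j$ with $1\le k_j\le1+C_rQv\lambda_j^{-\beta}$. As $\kappa<\beta$, we have $k_j\le Q$ for all $j$ once $Q$ is large.

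All the sets $F_\tau(u)$ lie in $D=\{i:a_i>\tau\}$, and $\log(|D|+1)\le(Qv)^r$ by \eqref{eq:envelope}. Let $J\ge0$ be the least integer with $|D|\le n_J$, and begin with the single container $D$.

For $j=J-1,\dots,0$, apply Lemma \ref{lem:container} in each current container $I$ to the family of those $F_\tau(u)$ that lie in $I$, with $\delta=e^{-\lambda_j}$ and $k=k_j$. Discard $I$ if this family is empty. In this step a container of size at most $n_{j+1}$ is replaced by at most
\[
(n_{j+1}+1)^{k_j}\le\exp(C_rk_j\lambda_j)
\]
containers of size at most $n_j$.

The final containers have size at most $n_0$. If $J\ge1$, then $\lambda_{J-1}\le\log|D|\le(Qv)^r$. Hence the logarithm of their number is at most
\[
C_r\sum_{j<J}k_j\lambda_j\lesssim_r\sum_{j<J}\lambda_j+Qv\sum_{j\ge0}\lambda_j^{1-\beta}\lesssim_r(Qv)^r+P\lesssim_rP .
\qedhere
\]
\end{proof}

\section{Coverings at a single scale}

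We now bound $w(U)$ for normalized sets. Inside a container we use a known property of polytopes spanned by random sign vectors; see \cite{GH,LPRT}. We include a short proof of the version that we need.

\begin{lemma}\label{lem:signs}
For $d\ge1$ and $p\ge1$, there is a set $A\subset\{-1,1\}^d$ with $|A|\le Cd^2e^{Cp}$ such that
\[
\{u\in\R^d:\|u\|_\infty\le1,\ \|u\|_2\le\sqrt p\}\subset C\absconv(A).
\]
\end{lemma}

\begin{proof}
The support function of the left side is $\psi(x)=\inf\{\|x'\|_1+\sqrt p\,\|x''\|_2:x=x'+x''\}$. By Montgomery-Smith's inequality \cite{MS}, there is a universal $C_0$ such that each set
\[
\{\sigma\in\{-1,1\}^d:\langle\sigma,x\rangle\ge\psi(x)/C_0\},\qquad x\in\R^d,
\]
has uniform measure at least $\eta=C_0^{-1}e^{-C_0p}$. By the Sauer--Shelah lemma, halfspaces cut out at most $2^{(d+1)^2}$ subsets of the cube. Thus $\lceil(d+1)^2/\eta\rceil$ independent uniform sign vectors meet all the displayed sets with positive probability. For such a set $A$, we have $\max_{\sigma\in A}\langle\sigma,x\rangle\ge\psi(x)/C_0$ for every $x$, which implies the inclusion.
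\end{proof}

\begin{proposition}\label{prop:scale}
For $Q\ge2$, every $Q$-normalized set $U$ satisfies $w(U)\lesssim_r\Phi_r(Q)$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:rules}(i) with $A=U$ gives $w(U)\lesssim_rQ^{\beta-1}$, so we may assume that $Q$ is large. For a threshold $\tau$, write $u=u'+u''$, where $u''$ is the restriction of $u$ to $F_\tau(u)$. Let $U'$ and $U''$ be the sets of these parts. By Lemma \ref{lem:rules},
\begin{equation}\label{eq:split}
w(U)\lesssim_rw(U')+w(U'')\lesssim_r1+\tau Q^\beta+w(U'').
\end{equation}

Suppose first that $\beta>2$. Each $u''$ has at most $(Q\tau^2)^{-1}$ nonzero entries, and $|u''_i|\le a_i$. Hence
\[
U''\subset(Q\tau^2)^{-1}\absconv\{a_ie_i:i\le N\}.
\]
By \eqref{eq:envelope}, $\rho_{p_i}(a_ie_i)\le2p_i^\beta a_i\lesssim_r1$, so $w(U'')\lesssim_r(Q\tau^2)^{-1}$. For $\tau=Q^{-(\beta+1)/3}$, both $\tau Q^\beta$ and $(Q\tau^2)^{-1}$ equal $\Phi_r(Q)$, and \eqref{eq:split} gives the claim.

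Now suppose that $\beta\le2$. Take $v,\tau,P$ and the containers from Proposition \ref{prop:containers}. Then $\tau Q^\beta=\Phi_r(Q)$, and \eqref{eq:kappa} gives
\[
P=Qv^{-2/(2\beta-1)}\le Q .
\]
Each vector $\sqrt{QP}\,u''$ is supported in a container, has Euclidean norm at most $\sqrt P$, and has entries bounded by $\sqrt{P/Q}\le1$. Apply Lemma \ref{lem:signs} with $p=P$ in every container, and let $A$ be the union of the resulting sets. Then $|A|\le e^{C_rP}$ and
\[
U''\subset C(QP)^{-1/2}\absconv(A).
\]
Every vector of $A$ has at most $2Q^\beta$ nonzero entries, all equal to $\pm1$. By Lemma \ref{lem:rules}(i),
\[
w(U'')\lesssim_r\frac{\sqrt{PQ^\beta}+P^\beta}{\sqrt{QP}}
=Q^{(\beta-1)/2}+\frac{Q^{\beta-1}}{v}\lesssim_r\Phi_r(Q).
\]
Substituting this in \eqref{eq:split} completes the proof.
\end{proof}

\section{Choice of parameters and proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:example}]
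Let $T$ be the set of Definition \ref{def:T}. By Proposition \ref{prop:dom} and Theorem \ref{thm:moments}, the symmetric vector $Z=c_rz\,t(f,\sigma)$ is weakly dominated by $X$ for a suitable $c_r>0$. Evaluating it at $t(f,\sigma)\in T$ gives
\[
b_Z(T)\ge c_rzs=c_rQ^\beta .
\]
In view of \eqref{eq:card}, it remains to choose $s\in[Q,Q^\beta]$ so that Proposition \ref{prop:sup} gives $b_X(T)\lesssim_rQ^\beta/\Phi_r(Q)$.

If $\beta>2$, take $s=\lceil Q^{(2\beta-1)/3}\rceil$. Then $z\le Q^{(\beta+1)/3}$ and $\sum_jj^{1-\beta}<\infty$. Therefore
\[
b_X(T)\lesssim_rQ^{(\beta+1)/3}+QL^{\beta-1}\lesssim_rQ^{(\beta+1)/3}=Q^\beta/\Phi_r(Q).
\]

If $\beta\le2$, take $s=\lceil QL^{2\kappa}\rceil$. Then $\sqrt{sQ}\lesssim QL^\kappa$. By \eqref{eq:param} and \eqref{eq:kappa},
\[
p_*L^{\beta-1}\le QL^{\beta-1-2\kappa/(2\beta-1)}=QL^\kappa .
\]
Since $z\le Q^{\beta-1}L^{-2\kappa}$, we also have $z\sum_{j\le Q}j^{1-\beta}\lesssim_rQ$. For $\beta=2$ this uses $2\kappa=6/5>1$. Hence $b_X(T)\lesssim_rQL^\kappa=Q^\beta/\Phi_r(Q)$.
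\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We start with the lower bound. For large $M$, apply Theorem \ref{thm:example} with $Q=\lfloor c_r\log M\rfloor$, where $c_r$ is small enough to ensure $|T|\le M$. Lemma \ref{lem:test} gives
\[
m_X(T)\gtrsim b_Z(T)\gtrsim_r\Phi_r(\log M)\,b_X(T).
\]
For bounded $M$, the same lemma with $Z=X$ gives $\Lambda_r(M)\gtrsim1$.

For the upper bound, let $2\le|T|\le M$ and $b=b_X(T)$. Let $J$ be the least integer with $2^J\ge\log M$. For $1\le j<J$, let $T_j$ be a maximal subset of $T$ whose points are $C_1b$-separated in the norm $\nu_{2^j}$. If the universal constant $C_1$ is large enough, Theorem \ref{thm:exp}(i) and \eqref{eq:compare} force $|T_j|<e^{2^j}$. Put $T_J=T$ and $T_0=\{t_0\}$, where $t_0\in T$. By maximality, and by \eqref{eq:compare} when $j=0$, there are maps $\pi_j:T\to T_j$ with
\[
\nu_{2^j}(t-\pi_j(t))\lesssim b\quad(0\le j\le J),\qquad\pi_J(t)=t .
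\]

For $1\le j\le J$, let $U_j=\{\pi_j(t)-\pi_{j-1}(t):t\in T\}$. This set has at most $e^{2^{j+1}}$ elements, and they satisfy $\nu_{2^{j+1}}(u)\lesssim b$. Since $U_j\subset T-T$, we also have $\E\max_{u\in U_j}|X_u|\le2b$. Thus $U_j/(Cb)$ is $2^{j+1}$-normalized, and Proposition \ref{prop:scale} gives $w(U_j)\lesssim_rb\,\Phi_r(2^{j+1})$.

Finally, $T-t_0\subset U_J+\dots+U_1$. Applying Lemma \ref{lem:rules}(ii) in this order, we obtain
\[
w(T-T)\le2w(T-t_0)\lesssim_rb\sum_{j=1}^J(J+1-j)^\beta\Phi_r(2^{j+1})\lesssim_rb\,\Phi_r(\log M).
\]
The last step holds because $\Phi_r(x)/\Phi_r(y)\lesssim_r(x/y)^{c_r}$ for $2\le x\le y$, with some $c_r>0$. Since $m_X(T)\simeq_rw(T-T)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
If $\theta\le r$, then $\rho_{p_{k,\theta}}\lesssim_r\nu_{p_k}$. By Theorem \ref{thm:moments} and \eqref{eq:compare}, the vectors from Theorem \ref{thm:exp}(ii) have the required properties.

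Let $\theta>r$ and $\gamma=\theta/r>1$. In the rest of the proof, constants may depend on $r$ and $\theta$. Here one polynomial suffices and no signs are needed. For a large integer $n$, put $s=\lceil n^\gamma\rceil$, and let $q$ be the smallest power of two with $q\ge es^2$. Index the coordinates by $[s]\times\mathbb F_q$, with $[s]\subset\mathbb F_q$. Let $T$ consist of $0$ and the indicator vectors of the graphs $G(f)$ over $[s]$ of all polynomials $f$ of degree less than $n$. Conditioning on the moduli and using the subgaussian maximal inequality, we get
\begin{equation}\label{eq:simple}
b_X(T)\lesssim\sqrt{s\log|T|}\;\E\max_i|X_i|\lesssim\sqrt{sn}\,(\log n)^{\beta+1/2}=o(s).
\end{equation}

Let $Z$ be the indicator vector of $G(f)$ for a uniform $f$. We claim that
\begin{equation}\label{eq:simple-dom}
\|Z_y\|_{L_p}\lesssim\|y\|_2+p^\gamma\|y\|_\infty\qquad(p\ge2).
\end{equation}
Normalize the right side to be $1$. Put $I=\{i:|y_i|>1/s\}$ and $V=|I\cap G(f)|$. Then $|I|\le s^2$ and $|Z_y|\le1+Vp^{-\gamma}$. For $1\le j\le n$ we have $\PP(V\ge j)\le(|I|/q)^j\le e^{-j}$. As $V\le s$, this gives
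\[
\|V\|_{L_p}\lesssim p+se^{-n/p}\lesssim p^\gamma,
\]
which proves \eqref{eq:simple-dom}.

Suppose that $T$ had a covering sequence as in the theorem. By \eqref{eq:simple-dom} and Theorem \ref{thm:moments},
\[
\|Z_{y_k}\|_{L_{p_k}}\lesssim\rho_{p_{k,\theta}}(y_k)\lesssim b_X(T)\qquad(k\ge1).
\]
Since $Z$ takes values in $T\subset\absconv\{y_k:k\ge1\}$, we have $s=\langle Z,Z\rangle\le\sup_k|Z_{y_k}|$. Lemma \ref{lem:test} then gives $s\lesssim b_X(T)$, contradicting \eqref{eq:simple} for large $n$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BMS} Balogh, J., Morris, R., Samotij, W. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.} 28 (2015), 669--709.

\bibitem{BL} Bednorz, W., Lata{\l}a, R. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180 (2014), 1167--1203.

\bibitem{BM} Bednorz, W., Martynek, R. Weak domination and convex order for Rademacher series. arXiv:2612.36381 (2026).

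\bibitem{Bog} Bogucki, R. Suprema of canonical Weibull processes. \emph{Statist. Probab. Lett.} 107 (2015), 253--263.

\bibitem{GH} Giannopoulos, A., Hartzoulaki, M. Random spaces generated by vertices of the cube. \emph{Discrete Comput. Geom.} 28 (2002), 255--273.

\bibitem{HMO} Hitczenko, P., Montgomery-Smith, S. J., Oleszkiewicz, K. Moment inequalities for sums of certain independent symmetric random variables. \emph{Studia Math.} 123 (1997), 15--42.

\bibitem{HW} Hu, X., Wang, H. Failure of convex-hull bounds under log-convex tails. arXiv:2607.00538 (2026).

\bibitem{HWW} Hu, X., Wang, H., Wu, X. The decomposition theorem for canonical processes with log-concave tails. arXiv:2609.24301 (2026).

\bibitem{Jof} Joffe, A. On a set of almost deterministic $k$-independent random variables. \emph{Ann. Probab.} 2 (1974), 161--162.

\bibitem{KS} Kautz, W. H., Singleton, R. C. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory} 10 (1964), 363--377.

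\bibitem{Lat97} Lata{\l}a, R. Sudakov minoration principle and supremum of some processes. \emph{Geom. Funct. Anal.} 7 (1997), 936--953.

\bibitem{Lat09} Lata{\l}a, R. On weak tail domination of random vectors. \emph{Bull. Pol. Acad. Sci. Math.} 57 (2009), 75--80.

\bibitem{Lat23} Lata{\l}a, R. Bounding suprema of canonical processes via convex hull. \emph{High Dimensional Probability IX}, Birkh\"auser, 2023.

\bibitem{LT15} Lata{\l}a, R., Tkocz, T. A note on suprema of canonical processes based on random variables with regular moments. \emph{Electron. J. Probab.} 20 (2015), no. 36.

\bibitem{LeT} Ledoux, M., Talagrand, M. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Lit} Littlestone, N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2 (1988), 285--318.

\bibitem{LPRT} Litvak, A. E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.} 195 (2005), 491--523.

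\bibitem{MS} Montgomery-Smith, S. J. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109 (1990), 517--522.

\bibitem{NN} Naor, J., Naor, M. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM J. Comput.} 22 (1993), 838--856.

\bibitem{PP} Park, J., Pham, H. T. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. \emph{Ann. of Math.} 199 (2024), 1293--1321.

\bibitem{ST} Saxton, D., Thomason, A. Hypergraph containers. \emph{Invent. Math.} 201 (2015), 925--992.

\bibitem{Tal94} Talagrand, M. The supremum of some canonical processes. \emph{Amer. J. Math.} 116 (1994), 283--325.

\end{thebibliography}
\end{document}
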